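# Optimal density-preserving quantization from distance comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to represent a distribution by $K$ centers of equal weight when distances between data points can be compared but not measured. We give a polynomial-time algorithm whose centers are exactly unbiased for the data distribution. Up to absolute constants, it matches the best quantizer that knows all distances. This holds for every data set in every metric space, for every monotone loss, and for 99% of the values of $K$ in each large dyadic range. The analysis also determines the optimal error. For an arbitrary distribution and up to constants, the $p$-th power of the best Wasserstein error, averaged over a dyadic range of $K$, is the expected $p$-th power of a random edge in the minimum spanning tree of $K$ random points. Such centers can be learned from $K^2$ samples, and this order is necessary. As an application, we downsample unweighted kNN graphs to graphs of bounded degree.

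**Keywords:** Vector quantization, ordinal data, minimum spanning tree, kNN graph

## 1. Introduction

A quantizer replaces a large data set by a few centers. If the centers are later used in place of the data, they should be distributed like the data. The usual objectives do not achieve this. For a density $f$ on $\mathbb R^d$, the optimal $K$-means centers follow a density proportional to $f^{d/(d+2)}$ (Graf and Luschgy, 2000).

Alamgir, Lugosi and von Luxburg (2014) asked for centers that follow the density, are evenly spaced, and can be found without seeing where the points are. They proposed the medoids of an unweighted $k$-nearest neighbor (kNN) graph. Their analysis is asymptotic, needs a Lipschitz density bounded away from zero, and assumes that an NP-hard problem is solved exactly. It also does not say how good the match is, and a random subsample follows the density too. How well can $K$ centers match a given distribution, and how much is lost when the locations are hidden? We answer both questions, without regularity assumptions.

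The first question is known as uniform, or empirical, quantization. It has been studied in detail on the line (Xu and Berger, 2019; Bencheikh and Jourdain, 2022). In $\mathbb R^d$, Chevallier (2018) and Seeger (2025) give worst-case rates for the Wasserstein distance $W_p$. For $p<d$, Quattrocchi (2024) determines up to constants how the asymptotic error depends on the density. He lists the range $p\ge d$, singular measures, manifolds and infinite-dimensional spaces as open. In general metric spaces, Boedihardjo (2025) bounds the error of empirical measures in terms of uniform quantization errors, and points out that the latter are poorly understood. The second question has been studied for ordinary clustering, where cells have arbitrary masses. Arias-Castro and Jiang (2020) prove consistency of ordinal $K$-medoids. Approximation guarantees are another matter: from neighbor rankings, a bounded ratio for $K$-median requires exponentially many centers (Burkhardt et al., 2024).

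We show that the requirement to preserve the density changes this picture. A single algorithm that only compares distances is optimal up to absolute constants, on each individual data set and for each loss (Theorem 4). It does not need to know the loss. The guarantee fails for cells of arbitrary mass, it fails if only neighbor rankings are available, and it has to exempt some values of $K$ (Proposition 10).

The same analysis gives a formula for the optimal error of any distribution with a finite $p$-th moment on any Polish space (Theorem 11). Up to constants and on dyadic ranges of $K$, this covers all the open cases above. We also obtain the sample complexity of the problem (Theorem 12). Finally, on regular domains the unweighted kNN graph alone yields the optimal rate and a downsampled graph of bounded degree, for finite samples and in polynomial time (Theorem 13).

The algorithm is built from familiar parts. Its first step is an ordinal variant of the nets of Mettu and Plaxton (2003) and Chan, Dinitz and Gupta (2006). Chaining siblings is a standard way to reduce the degree of a tree (Khuller, Raghavachari and Young, 1996). Gigante and Leopardi (2017) pass remainders along a tree to cut connected Ahlfors regular spaces into small parts of equal measure. Our analysis uses clusters like those of Ester et al. (1996) and Chaudhuri and Dasgupta (2010). Xu and Berger (2019) observed on the line that a disconnected support slows down uniform quantization. What is new here is that sparse regions and disconnected clusters are the *only* obstacles, at every scale and in every metric space.

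## 2. Definitions and formal setup

Let $(\mathcal X,\rho)$ be a complete separable metric space, and let $B(x,r)$ denote the closed ball. A *data set* is a probability measure $P$ with finite support $V\subset\mathcal X$. The main example is the empirical measure $P_n$ of a sample. We write $\|t\|$ for the distance from a real number $t$ to the nearest integer. The letter $C$ denotes an absolute constant unless stated otherwise, and $C_p$ depends only on $p$. Their values may change from line to line.

**Definition 1 (Comparison-based algorithm)** *An algorithm is comparison-based if it knows the weights $P(\{x\})$ and accesses $\rho$ only by asking whether $\rho(x,y)\le\rho(z,w)$, for $x,y,z,w\in V$.*

We use $k$ for the parameter of a kNN graph and $K$ for the number of centers. The values of $K$ are grouped into ranges
$$I_M=\{M,M+1,\dots,2M-1\},\qquad M\ge8 .$$
Given $K\geq 8$, one may take $M$ to be the largest power of two not exceeding $K$. Throughout,
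$$a=\frac3M,\qquad b=\frac1{4M}.$$

We will use a standard property of a minimum spanning tree. For each $t$, its edges of length at most $t$ span the components of the graph that joins all pairs at distance at most $t$. The number of longer edges is therefore the number of these components minus one.

## 3. Vector quantization with equal weights

**Definition 2 (Balanced quantizer)** *A balanced $K$-quantizer $q$ of a probability measure $P$ consists of centers $y_1,\dots,y_K\in\mathcal X$ and cells $P^1,\dots,P^K$. The cells are nonnegative measures of mass $1/K$ each, with sum $P$.*

The mass that $q$ moves farther than $r$ is
$$\tau_q(r)=\sum_iP^i\{x:\rho(x,y_i)>r\}.$$
The *radius* of $q$ is the smallest $r$ with $\tau_q(r)=0$.

A *loss* is a nondecreasing, left-continuous function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. Let $d\varphi$ be the measure that gives mass $\varphi(t)$ to $[0,t)$. The quantization error and its optimal value are
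$$\Phi(\varphi,q)=\sum_i\int\varphi(\rho(x,y_i))\,P^i(dx)=\int\tau_q\,d\varphi,\qquad \Phi_K^*(\varphi)=\inf_q\Phi(\varphi,q).$$
The infimum is over all balanced $K$-quantizers. Their centers need not be data points.

For $\varphi(t)=t^p$ with $p\ge1$ we have $\Phi_K^*(\varphi)=e_{K,p}(P)^p$, where
$$e_{K,p}(P)=\inf_{y_1,\dots,y_K}W_p\Big(P,\frac1K\sum_i\delta_{y_i}\Big).$$
Thus $e_{K,p}$ measures how closely any $K$ points can follow $P$. Likewise, $e_{K,\infty}$ is the optimal radius.

These errors are not monotone in $K$. For two atoms of equal mass, they vanish exactly when $K$ is even. We therefore also use the average
$$\bar e_{M,p}(P)=\Big(\frac1M\sum_{K\in I_M}e_{K,p}(P)^p\Big)^{1/p}.$$

## 4. Quantization with distance comparisons

In this section $P$ is a data set. We describe the algorithm, prove that it is optimal, and then discuss the limits of the result.

### 4.1. The algorithm

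Think of the data at resolution $r$ as a group of islands with scattered points between them. There are two reasons why mass may have to travel farther than $r$. A scattered point has too little mass nearby to fill a cell. An island whose mass is not a multiple of $1/K$ has to share a cell with something else. The algorithm is designed to pay for little beyond these two effects, at all resolutions at once.

Let $K\in I_M$.

1. **Hubs.** For $x\in V$, let $\sigma(x)$ be the smallest radius with $P(B(x,\sigma(x)))\ge a$, and let $N(x)=V\cap B(x,\sigma(x))$. Scan $V$ in order of nondecreasing $\sigma$. Declare $x$ a *hub* unless some $z\in N(x)$ is within distance $\sigma(x)$ of an earlier hub. Afterwards, assign each $x\in V$ to a nearest hub $h(x)$. The points assigned to $h$ form its *region* $R_h$.

2. **Tree.** Compute a minimum spanning tree $T$ of the hubs and root it. For a non-root hub $c$, let $\ell(c)$ be the length of the edge to its parent. For each hub $h$, list its children so that $\ell(c_1)\le\dots\le\ell(c_s)$. Put $\pi(c_1)=h$ and $\pi(c_i)=c_{i-1}$ for $i\ge2$. Let $T'$ be the tree with parent map $\pi$.

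3. **Cells.** Let $S(c)$ consist of $c$ and its descendants in $T'$. Put $m(c)=K\sum_{h\in S(c)}P(R_h)$, and let $f(c)$ be the fractional part of $m(c)$. For each $c$ with $f(c)>0$, form a *mixed cell* with mass $f(c)/K$ from $R_c$ and mass $(1-f(c))/K$ from $R_{\pi(c)}$. Cut what remains of each region into cells of mass $1/K$. Within a region, the pieces may be chosen arbitrarily.

4. **Centers.** Draw $y_i$ from the probability measure $KP^i$, independently for each cell.

All steps are comparison-based, and the first two depend on $M$ but not on $K$. We denote the output by $q_K$ and put $\nu_K=\frac1K\sum_i\delta_{y_i}$.

**Lemma 3 (The algorithm is well defined)** *Every region has mass at least $a$, and $\rho(x,h(x))\le2\sigma(x)$ for all $x\in V$. The tree $T'$ has maximum degree at most three, and $\rho(c,\pi(c))\le2\ell(c)$. Step 3 produces exactly $K$ cells.*

**Proof** Let $h$ be a hub scanned before the hub $h'$. Every $z\in N(h')$ satisfies $\rho(z,h)>\sigma(h')\ge\rho(z,h')$. Every $z\in N(h)$ satisfies $\rho(z,h)\le\sigma(h)\le\sigma(h')$. Hence it is not in $N(h')$, and so $\rho(z,h')>\sigma(h')\ge\rho(z,h)$. It follows that $N(h)\subset R_h$ for every hub. A point $x$ that is not a hub is within $2\sigma(x)$ of a hub, by the selection rule.

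In $T'$, a hub is adjacent at most to its $\pi$-parent, its first child and its next sibling. Moreover, $\rho(c_i,c_{i-1})\le\ell(c_i)+\ell(c_{i-1})\le2\ell(c_i)$.

Now measure mass in units of $1/K$. The region $R_h$ has mass $m(h)-\sum_{\pi(c)=h}m(c)\ge Ka\ge3$. It contributes to at most three mixed cells, so the remainder is nonnegative. This remainder equals $\lfloor m(h)\rfloor-\sum_{\pi(c)=h}\lceil m(c)\rceil$, which is an integer. ∎

### 4.2. Comparisons achieve the optimal error

**Theorem 4 (Optimality on every data set, for every loss)** *Let $\Lambda=1372$. For a loss $\varphi$, write $\varphi_\Lambda(t)=\varphi(t/\Lambda)$. The following hold for every data set in every metric space and every $M\ge8$.*

1. *For every $K\in I_M$, the centers are unbiased: $\mathbb E\,\nu_K=P$.*

2. *For every loss $\varphi$ and every $K\in I_M$,*
$$\mathbb E\,\Phi(\varphi_\Lambda,q_K)\le\frac CM\sum_{K'\in I_M}\Phi^*_{K'}(\varphi).$$

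3. *For every loss $\varphi$ and every $\gamma$ with $162/M\le\gamma\le1$, all but at most $\gamma M$ values $K\in I_M$ satisfy*
$$\mathbb E\,\Phi(\varphi_\Lambda,q_K)\le C\gamma^{-2}\,\Phi^*_K(\varphi).$$

In Part 3, the algorithm and the optimum have the same number of centers and the same cell masses. The exceptional values may depend on the data set and the loss. For power losses, the rescaling by $\Lambda$ becomes a constant factor.

**Corollary 5 (Optimality in Wasserstein distance)** *Let $162/M\le\gamma\le1$ and $1\le p<\infty$. All but at most $\gamma M$ values $K\in I_M$ satisfy*
$$\big(\mathbb E\,W_p^p(P,\nu_K)\big)^{1/p}\le\Lambda(C\gamma^{-2})^{1/p}\,e_{K,p}(P).$$
*For all but at most $162$ values $K\in I_M$, the radius of $q_K$ is almost surely at most $\Lambda e_{K,\infty}(P)$.*

**Proof** Apply Part 3 to $\varphi(t)=t^p$. For the second claim, take $\gamma=162/M$ and let $p\to\infty$ along a sequence on which the exceptional set is constant. The quantity $(\mathbb E\,\Phi(t^p,q_K))^{1/p}$ tends to the essential supremum of the radius, and $e_{K,p}\le e_{K,\infty}$. ∎

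To prove the theorem, we need a precise version of the islands. It is used only in the analysis.

**Definition 6 (Cluster profile)** *Fix $r\ge0$. A point $x\in V$ is a core point if $P(B(x,2r))\ge b$. Let $\eta$ be the mass of the other points. Let $U\subset V$ be the set of points within $2r$ of a core point. Join two points of $U$ if their distance is at most $2r$. The components $A_1,\dots,A_J$ of this graph are the clusters, and $m_j=P(A_j)$. Put*
$$\Psi_K(r)=\eta+\frac1K\sum_{j=1}^J\|Km_j\|,\qquad \Psi(r)=\eta+\frac{(J-1)_+}{M}.$$

Both are step functions of $r$. We record four immediate facts:

- $P(V\setminus U)\le\eta$.
- Every $u\in U$ satisfies $P(B(u,4r))\ge b$.
- Every cluster contains $V\cap B(x,2r)$ for some core point $x$, so $m_j\ge b$.
- Distinct clusters are more than $2r$ apart.

**Lemma 7 (Lower bound for every quantizer)** *If $K\in I_M$, then every balanced $K$-quantizer $q$ satisfies $\Psi_K(r)\le6\tau_q(r)$ for all $r\geq 0$.*

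**Proof** Let $B_i=B(y_i,r)$ and $\tau_i=P^i(V\setminus B_i)$, so that $\tau:=\tau_q(r)=\sum_i\tau_i$.

If $B_i$ contains a non-core point $x\in V$, then $B_i\subset B(x,2r)$. Hence $P^i(B_i)<b<1/(2K)$, and the whole cell has mass at most $2\tau_i$. Otherwise, the non-core mass of the cell is at most $\tau_i$. Summing over $i$ gives $\eta\le2\tau$.

Each $B_i$ meets at most one cluster. Consider
$$\sum_j\Big|P^i(A_j)-\tfrac1K\mathbf 1\{B_i\cap A_j\ne\emptyset\}\Big| .$$
If $B_i$ meets no cluster, this equals $P^i(U)\le\tau_i$. If $B_i$ meets $A_j$, it equals
$$2P^i(U\setminus A_j)+P^i(V\setminus U)\le2\tau_i+P^i(V\setminus U).$$
Let $n_j$ be the number of indices $i$ for which $B_i$ meets $A_j$. Summing over $i$, we obtain
$$\frac1K\sum_j\|Km_j\|\le\sum_j\Big|m_j-\frac{n_j}K\Big|\le2\tau+\eta\le4\tau. \qquad ∎$$

The next lemma says that $Km_j$ cannot be close to an integer for too many values of $K$.

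**Lemma 8 (Few values of $K$ fit a given cluster)**

1. *If $b\le m\le\theta\le1/2$, then at most $27\theta M$ values $K\in I_M$ have $\|Km\|<\theta$.*
2. *If $b\le m\le1-b$, then $\frac1M\sum_{K\in I_M}\|Km\|\ge1/162$.*

**Proof**
*Part 1.* An integer $z$ with $|Km-z|<\theta$ for some $K\in I_M$ lies in $(Mm-\theta,2Mm+\theta)$. There are at most $Mm+2\le9Mm$ such integers, because $Mm\ge1/4$. Each of them accounts for at most $2\theta/m+1\le3\theta/m$ values of $K$.

*Part 2.* By symmetry, assume $m\le1/2$. Put $\theta=1/54$. If $m\le\theta$, then Part 1 gives $\|Km\|\ge\theta$ for at least half of the values. If $m>\theta$, then $\|Km\|+\|(K+1)m\|\ge m>\theta$, and $I_M$ contains at least $M/3$ disjoint pairs of consecutive integers. ∎

If $J\ge2$, then every $m_j$ lies in $[b,1-b]$. Hence the average of $\Psi_K(r)$ over $I_M$ is at least $\Psi(r)/324$. This is also true when $J\le1$. Together with Lemma 7, it gives
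$$\int\Psi\,d\varphi\le\frac{1944}M\sum_{K\in I_M}\Phi^*_K(\varphi). \tag{1}$$

We now turn to the upper bound. Fix $r\ge0$. Call a cluster *large* if its mass is at least $a$, and *small* otherwise. Let $F$ be the set of points of $V$ outside the large clusters, and let $w=P(F)$. Call a non-root hub $c$ *long* if $\ell(c)>458r$, and let $L$ be the number of long hubs.

**Lemma 9 (Upper bound for the algorithm)**

1. *Every $x\in V\setminus F$ satisfies $\rho(x,h(x))\le228r$.*
2. *We have $L\le J-1+w/a$. Moreover, $w\le6\Psi(r)$ and $L\le3M\Psi(r)$.*
3. *Every long hub $c$ satisfies $\|f(c)\|\le\sum_j\|Km_j\|+Kw$.*
4. *We have $\displaystyle\mathbb E\,\tau_{q_K}(\Lambda r)\le2w+\frac2K\sum_{c\text{ long}}\|f(c)\|$.*

**Proof**
*Part 1.* By Lemma 3, it suffices to show $\sigma(x)\le114r$. Let $A$ be the large cluster containing $x$. The claim is clear if $A\subset B(x,110r)$.

Otherwise, some chain in $A$ with steps at most $2r$ starts at $x$ and leaves this ball. Put $u_0=x$. For $i=1,\dots,11$, let $u_i$ be the point just before the chain first leaves $B(x,10ir)$. Then
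$$10ir-2r<\rho(x,u_i)\le10ir .$$
So the twelve balls $B(u_i,4r)$ are disjoint and contained in $B(x,114r)$. Their total mass is at least $12b=a$.

*Part 2.* Let $H$ be the graph that joins hubs at distance at most $458r$. It has $L+1$ components. Let $u,u'$ lie in a large cluster with $\rho(u,u')\le2r$. Part 1 gives $\rho(h(u),h(u'))\le458r$. Thus all hubs whose regions meet a given large cluster lie in one component of $H$. A hub whose region meets no large cluster has its region inside $F$, and there are at most $w/a$ such hubs. This proves $L+1\le J+w/a$.

Next,
$$w\le\eta+a\cdot\#\{\text{small clusters}\}. \tag{2}$$
If $J\ge2$, this gives $w\le\eta+6(J-1)/M\le6\Psi(r)$. If there is no small cluster, then $w\le\eta$. If $J=1$ and the cluster is small, then $\eta\ge1-a\ge a$, so $w\le2\eta$. In all cases $w\le6\Psi(r)$. Therefore $L\le(J-1)_++Mw/3\le3M\Psi(r)$.

*Part 3.* Write $c=c_i$ in the list of siblings from Step 2. The set $S(c)$ is the union of the subtrees of $T$ rooted at $c_i,\dots,c_s$. Because the siblings are sorted, all of these hubs are long. So every edge of $T$ that leaves $S(c)$ is longer than $458r$, and $S(c)$ is a union of components of $H$.

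Consequently, each large cluster lies either entirely inside or entirely outside $\bigcup_{h\in S(c)}R_h$. Thus $m(c)$ is a sum of some of the numbers $Km_j$ and a number in $[0,Kw]$. The claim follows from the subadditivity of $\|\cdot\|$.

*Part 4.* Choose $i$ uniformly. Given $i$, draw $X$ from $KP^i$, independently of $Y=y_i$. Both $X$ and $Y$ have law $P$, and $\mathbb E\,\tau_{q_K}(\Lambda r)=\Pr(\rho(X,Y)>\Lambda r)$.

With probability at least $1-2w$, neither point lies in $F$. In that case
$$\rho(X,Y)\le228r+916r+228r=\Lambda r,$$
unless the two points come from different regions in the mixed cell of a long hub $c$. For a given $c$, this has probability $2f(c)(1-f(c))/K\le2\|f(c)\|/K$. ∎

**Proof [Theorem 4].** *Overview:* We compare the upper and lower bounds at each resolution $r$ and integrate against $d\varphi$. Part 3 needs an extra step, since a cluster of mass $1/2$ fits every second value of $K$. There are only a few heavy clusters, and the algorithm benefits from such coincidences just as the optimum does. Light clusters fit only a few values of $K$.

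*Part 1.* We have $\mathbb E\,\nu_K=\sum_iP^i=P$.

*Part 2.* Lemma 9 and the bound $\|f(c)\|\le1/2$ give $\mathbb E\,\tau_{q_K}(\Lambda r)\le2w+L/K\le15\Psi(r)$. Hence
$$\mathbb E\,\Phi(\varphi_\Lambda,q_K)=\int\mathbb E\,\tau_{q_K}(\Lambda r)\,d\varphi(r)\le15\int\Psi\,d\varphi . \tag{3}$$
Now apply (1).

*Part 3.* Put $\theta=\gamma/54$, so that $a\le\theta\le1/54$. Call a cluster *light* if $m_j\le\theta$, and let $J_\theta(r)$ be the number of light clusters. At most $\lfloor1/\theta\rfloor$ clusters are not light. By (2) and Part 2 of Lemma 9,
$$w\le\eta+3J_\theta/M,\qquad L\le\lfloor1/\theta\rfloor+J_\theta+w/a .$$
Apply Part 3 of Lemma 9 to $\min(L,\lfloor1/\theta\rfloor)$ of the long hubs, and use $\|f(c)\|\le1/2$ for the others. Since $aK\ge3$, we get
$$\begin{aligned}\mathbb E\,\tau_{q_K}(\Lambda r)&\le2w+\frac2\theta\Big(\frac1K\sum_j\|Km_j\|+w\Big)+\frac{J_\theta}M+\frac w3\\&\le\frac{10}\theta\Big(\Psi_K(r)+\frac{J_\theta(r)}M\Big).\end{aligned} \tag{4}$$

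It remains to absorb the last term. Define
$$Q=\int J_\theta\,d\varphi,\qquad Q_K=\int\#\{j:m_j\le\theta,\ \|Km_j\|<\theta\}\,d\varphi .$$
These are finite, because $J_\theta$ is bounded and vanishes for $r\ge\operatorname{diam}V$. Lemma 8 gives $\sum_{K\in I_M}Q_K\le27\theta MQ$. So at most $54\theta M=\gamma M$ values of $K$ have $Q_K>Q/2$. For every other value,
$$\int\Psi_K\,d\varphi\ge\frac{\theta(Q-Q_K)}K\ge\frac{\theta Q}{4M}.$$
Integrating (4) and using Lemma 7, we conclude that
$$\mathbb E\,\Phi(\varphi_\Lambda,q_K)\le\frac{10}\theta\Big(1+\frac4\theta\Big)\int\Psi_K\,d\varphi\le\frac{300}{\theta^2}\,\Phi^*_K(\varphi). \qquad ∎$$

### 4.3. Limits of the result

The *neighbor rankings* of a data set record, for each point, the order of its distances to the other points. They determine the kNN graphs for all $k$. In the next proposition, centers are chosen among the data points. As before, a quantizer includes its cells.

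**Proposition 10 (The three restrictions are necessary)**

1. *Equal weights. For every $M$, every $R$ and every randomized comparison-based algorithm for ordinary $K$-median, there is a data set on which the expected cost exceeds $R$ times the optimum for all $K\in I_M$.*

2. *Comparisons rather than rankings. For every $R$, there is a data set with two metrics that have the same neighbor rankings and the following property. For all large $K$, both satisfy $e_{K,\infty}\le10$, but every balanced $K$-quantizer has radius at least $R$ in one of them.*

3. *Exceptional values of $K$. For every $K\ge8$, there is a data set with two metrics that agree on all comparisons and the following property. Every balanced $K$-quantizer has squared loss at least $K^{1/3}/2$ times the optimum in one of them.*

The examples are given in Appendix A.

## 5. The optimal error of an arbitrary distribution

We now allow $P$ to be any Borel probability measure on $\mathcal X$ with a finite $p$-th moment. Let $X_1,\dots,X_M$ be i.i.d. with law $P$, and put
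$$\mathrm{MST}_{M,p}(P)=\mathbb E\min_{\mathcal T}\sum_{\{i,j\}\in\mathcal T}\rho(X_i,X_j)^p ,$$
where $\mathcal T$ ranges over the spanning trees of $\{1,\dots,M\}$.

**Theorem 11 (Spanning trees determine the quantization error)** *For every $1\le p<\infty$, every $M\ge8$ and every such $P$,*
$$\frac1{Cp}\Big(\frac{\mathrm{MST}_{M,p}(P)}M\Big)^{1/p}\le\bar e_{M,p}(P)\le\max_{K\in I_M}e_{K,p}(P)\le C\Big(\frac{\mathrm{MST}_{M,p}(P)}M\Big)^{1/p}.$$

The constant does not depend on the space or on the distribution. In particular, for every $\alpha>0$,
$$e_{K,p}(P)=O(K^{-\alpha})\quad\Longleftrightarrow\quad\mathrm{MST}_{M,p}(P)=O(M^{1-\alpha p}).$$
Quattrocchi (2024, Section 1.6) asks which measures have the rate $K^{-1/d}$ when $p\ge d$. The choice $\alpha=1/d$ gives a necessary and sufficient condition.

As a singular example, take the natural measure on the four-corner Cantor set. A sample of size $M$ occupies on the order of $\min(4^j,M)$ squares of generation $j$. Hence $\mathrm{MST}_{M,1}\asymp\log M$ and $\bar e_{M,1}\asymp(\log M)/M$. Quantization with free weights has error $O(1/K)$ for the same measure.

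Usually $P$ is observed only through a sample. The next theorem shows that the sample size needed for a multiplicative guarantee does not depend on $P$ or on any notion of dimension.

**Theorem 12 (A quadratic number of samples is sufficient and necessary)** *Let $K\in I_M$ and $n\ge M^2$. Run the algorithm on the empirical measure of $n$ i.i.d. points from $P$. Then $\mathbb E\,\nu_K=P$. For every $1\le p<\infty$ for which $P$ has a finite $p$-th moment,*
$$\big(\mathbb E\,W_p^p(P,\nu_K)\big)^{1/p}\le C_p\,\bar e_{M,p}(P).$$
*For fixed $p$, no procedure has such a guarantee with $n=o(M^2)$, even on a known space with two points.*

Both theorems are proved in Appendix B.

### 5.1. Application to downsampling kNN graphs

By Proposition 10, kNN graphs do not carry enough information in general. On regular spaces they do, since we can feed the shortest path distance $D_{sp}$ to the algorithm.

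Assume that $\mathcal X$ has diameter one, and that for some constants $c_0\geq 1$ and $d>0$:

- $c_0^{-1}t^d\le P(B(x,t))\le c_0t^d$ for all $x\in\mathcal X$ and $0<t\le1$;
- any two points $x,y$ are joined by a curve of length at most $c_0\rho(x,y)$.

This covers densities that are bounded above and below on a convex body or a compact connected manifold. The density need not be continuous.

Let $G_n$ be the unweighted symmetric kNN graph of $n$ i.i.d. points from $P$. Run the algorithm on $P_n$ with the metric $D_{sp}$. The *downsampled graph* $G'$ has the cells $1,\dots,K$ as vertices. Two cells are adjacent if their supports intersect or are joined by an edge of $G_n$. The construction uses nothing but $G_n$.

**Theorem 13 (Downsampling at the optimal rate)** *There is a constant $C=C(c_0,d)$ such that, if $k\ge C\log n$, the following holds with probability at least $1-n^{-2}$, simultaneously for all $K$ with $8\le K\le n/k$.*

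1. *The graph $G_n$ is connected, and each cell has $\rho$-diameter at most $CK^{-1/d}$. Moreover, $W_\infty(P_n,\nu_K)\le CK^{-1/d}$, and each point of $\mathcal X$ is within $CK^{-1/d}$ of a center.*

2. *The graph $G'$ is connected, has maximum degree at most $C$, and satisfies*
$$C^{-1}K^{1/d}\rho(y_i,y_j)\le D_{sp}^{G'}(i,j)\le C\big(K^{1/d}\rho(y_i,y_j)+1\big).$$

The order $K^{-1/d}$ cannot be improved, since $K$ balls of radius $t$ cover mass at most $Kc_0t^d$. The proof is in Appendix C.

## 6. Implementation

Let $|V|=n$. The radii $\sigma(x)$ are identified by sorting the distances from each point. During the scan, we keep for each point its nearest hub so far. The algorithm then takes $O(n^2\log n+K)$ comparisons and arithmetic operations. For a graph, the comparisons are answered by breadth-first search.

If $P$ is uniform and $K$ divides $n$, all masses in Step 3 are multiples of $1/n$. The cells can then be taken to be disjoint sets of exactly $n/K$ points, and the centers are distinct.

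Step 4 is stratified sampling. For any function $g$, the estimate $\frac1K\sum_ig(y_i)$ is therefore unbiased, and its variance is at most that of $K$ i.i.d. draws. For deterministic centers, let each cell use the hub of the region that supplies the larger part of its mass. Part 4 of Lemma 9 then holds without the expectation, and so do Parts 2 and 3 of Theorem 4. We have made no attempt to optimize the constants.

## Appendix A. Proof of Proposition 10

*Part 1.* Let $N=4M^2+1$ and $V=\{1,\dots,N\}$. Give $j$ a weight proportional to $\varepsilon^j$, where $\varepsilon\le1/2$. We omit the normalizing factor below.

For $s\in\{2,\dots,N\}$, choose $0<d_2<\dots<d_N$ with $d_j\le\varepsilon^{N+1}$ for $j<s$ and $d_j\in[1,2]$ for $j\ge s$. Put $\rho(i,j)=d_{\max(i,j)}$ for $i\ne j$. This is an ultrametric, and its comparisons do not depend on $s$.

Over all $K\in I_M$, the algorithm selects fewer than $2M^2$ centers. Hence there is an $s$ that, for each $K$, is omitted with probability at least $1/2$. In the corresponding metric, omitting $s$ costs at least $\varepsilon^s$. The two centers $1$ and $s$ cost at most $5\varepsilon^{s+1}$. The ratio is at least $1/(10\varepsilon)$.

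*Part 2.* Fix an integer $t\ge\max(2,2R)$. Take a circle whose circumference $n$ is a large multiple of $10t^2$, and write $|xy|$ for arc distance. Place points at the positions $i+\alpha_i$, where the $\alpha_i\in[0,1/10]$ have period $10t^2$ and are otherwise generic. From any point, the distances up to $t^2$ are then distinct. By periodicity, they differ by a margin $\mu>0$ that does not depend on $n$.

Delete the points in two antipodal arcs of length $t$. This leaves two sides $V_1,V_2$ at arc distance at least $t$. Choose $O(1/n)$-Lipschitz functions $g_1,g_2$ with values in $[1/t,1]$ such that $g_1+g_2\ge1$, and $g_s=1/t$ within distance two of the $s$-th gap. For $x\ne y$, define
$$\rho_s(x,y)=1+\min\Big\{t,\ |xy|\,\frac{g_s(x)+g_s(y)}2\Big\}+\frac{|xy|}n .$$

The middle term equals $t$ when $|xy|\ge t^2$. On an arc of length $O(t^2)$, replacing $g_s$ by its value at one point changes this term by $O(t^4/n)$. For large $n$, this has two consequences. First, the added constant absorbs any violation of the triangle inequality, so $\rho_s$ is a metric. Second, the change is small compared with $\mu/t$, so $\rho_s$ has the same neighbor rankings as arc distance.

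Choose $P$ with full support and with $P(V_1)$ irrational. In the metric $\rho_s$, the path that visits all points and crosses the $s$-th gap has edges of length at most $5$. For large $K$, every atom has mass at least $a$ and is a hub. Our algorithm then has radius at most $10$, by Lemma 3.

On the other hand, $KP(V_1)$ is never an integer. So every balanced quantizer moves mass between some $x\in V_1$ and $y\in V_2$. For this pair, $\rho_1(x,y)+\rho_2(x,y)\ge t\ge2R$.

*Part 3.* Take a cycle $u_0,\dots,u_K$. The edges $u_iu_{i+1}$ have length one, and the closing edge $u_Ku_0$ has length $s=K^{2/3}$. Give $u_0$ and $u_K$ mass $1/(2K)$, and the other points mass $1/K$. Let $\rho$ be the path metric. The metrics $\rho$ and $\sqrt\rho$ agree on all comparisons.

Cells made of two adjacent half-masses show that the optimal squared loss for $\rho$ is at most $1/2$. Merging $u_0$ with $u_K$ shows that the optimal squared loss for $\sqrt\rho$ is at most $s/(2K)$.

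Given a balanced quantizer, route its mass along shortest paths. If mass at least $1/(4K)$ uses the closing edge, the squared loss for $\rho$ is at least $s^2/(4K)$. Otherwise, every unit edge $u_iu_{i+1}$ carries mass at least $1/(4K)$, because $\{u_0,\dots,u_i\}$ has mass $(i+\frac12)/K$. The squared loss for $\sqrt\rho$ is then at least $1/4$. In both cases the ratio is at least $K^{1/3}/2$. ∎

## Appendix B. Proofs of Theorems 11 and 12

We first treat finitely supported $P$, and remove this assumption at the end. Put $Z=\int\Psi(r)\,d(r^p)$. By (1) and (3),
$$\frac Z{1944}\le\bar e_{M,p}^{\,p}\le\max_{K\in I_M}e_{K,p}^p\le15\Lambda^pZ. \tag{5}$$

The following lemma lays out the data along a line.

**Lemma 14 (One-dimensional representation)** *There is a step function $g$ from $[0,1]$ to the hubs with the following properties. It takes the value $h$ on a set of length $P(R_h)$. Its breakpoints $t_j$ are at least $1/M$ apart. If $\lambda_j$ is the distance between its values on the two sides of $t_j$, then*
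$$\frac1M\sum_j\lambda_j^p\le6\cdot916^pZ .$$
*Moreover, $\int\rho(x,h(x))^pP(dx)\le6\cdot228^pZ$.*

**Proof** If there is only one hub, take $g$ constant. Otherwise, walk around $T'$, traversing each edge twice, and omit the last step. Each hub is visited between one and three times. Divide $P(R_h)$ equally among the visits to $h$, and arrange intervals of these lengths in the order of the walk. Each interval has length at least $a/3=1/M$.

By Lemma 3, $\sum_j\lambda_j^p\le2\cdot2^p\sum_c\ell(c)^p$. By Lemma 9,
$$\#\{c:\ell(c)>458r\}\le3M\Psi(r),\qquad P\{x:\rho(x,h(x))>228r\}\le6\Psi(r).$$
Integrate both inequalities against $d(r^p)$. ∎

We can thus generate a point $X$ with law $P$ as follows. Draw a uniform *label* $\xi\in[0,1]$, and then draw $X$ from $P$ conditioned on $R_{g(\xi)}$. For two such points with labels $\xi\le\xi'$, at most $M(\xi'-\xi)+1$ breakpoints lie between the labels. The triangle inequality and Hölder's inequality give
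$$\begin{aligned}3^{1-p}\rho(X,X')^p\le{}&\rho(X,h(X))^p+\rho(X',h(X'))^p\\&+\big(M(\xi'-\xi)+1\big)^{p-1}\sum_{t_j\in[\xi,\xi']}\lambda_j^p .\end{aligned} \tag{6}$$

**Upper bound on the spanning tree.** Generate $X_1,\dots,X_M$ in this way, and connect them by a path in the order of their labels. The labels cut $[0,1]$ into intervals. Let $\Delta_j$ be the length of the interval that contains $t_j$. Then $\Pr(\Delta_j>2s)\le2e^{-Ms}$, so $\mathbb E(M\Delta_j+1)^{p-1}\le(Cp)^p$.

Sum (6) over the path. Each sample point occurs at most twice, and almost surely each breakpoint occurs at most once. Lemma 14 gives
$$\mathrm{MST}_{M,p}\le(Cp)^pMZ. \tag{7}$$

**Lower bound on the spanning tree.** Fix $r$, and join $i$ to $j$ if $\rho(X_i,X_j)\le r$. Let $\kappa(r)+1$ be the number of components of this graph. Then $\mathrm{MST}_{M,p}=\int\mathbb E\,\kappa(r)\,d(r^p)$.

Given that $X_i$ is not a core point, $i$ is isolated with probability at least $1-Mb=3/4$. Since $\kappa$ is at least half the number of isolated vertices,
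$$\mathbb E\,\kappa\ge\tfrac38M\eta .$$

Next, let $\omega$ be the number of sample points outside $U$, and let $J'$ be the number of clusters that contain a sample point. Suppose that a component meets $s\ge2$ clusters. For each of them, it contains a point outside $U$ within distance $r$ of that cluster. These $s$ points are distinct, because clusters are more than $2r$ apart. Summing over components gives $J'\le\kappa+1+\omega$. Hence $\kappa+\omega\ge(J'-1)_+$.

Group the clusters into $\lfloor J/2\rfloor$ disjoint pairs. The number of pairs in which both clusters are hit is at most $(J'-1)_+$. Using two disjoint groups of $\lfloor M/2\rfloor$ sample points, we see that this happens for a given pair with probability at least $\beta=(1-e^{-1/12})^2$. Since $\mathbb E\,\omega\le M\eta$,
$$\mathbb E\,\kappa+M\eta\ge\tfrac\beta2(J-1)_+ .$$

The two bounds together give $M\Psi(r)\le C\,\mathbb E\,\kappa(r)$. Therefore
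$$MZ\le C\,\mathrm{MST}_{M,p}. \tag{8}$$
Inequalities (5), (7) and (8) prove Theorem 11 for finitely supported $P$.

**The error of the empirical measure.** Generate $n\ge M^2$ points, and let $\xi_{(1)}\le\dots\le\xi_{(n)}$ be their sorted labels. Let $\Delta$ be the supremum distance between the empirical and the true distribution function of the labels. The Dvoretzky–Kiefer–Wolfowitz inequality states that $\Pr(\Delta>s)\le2e^{-2ns^2}$ (Massart, 1990). Hence $\mathbb E(M\Delta+1)^p\le C_p$.

Couple a new point with label $\xi$ to the sample point with label $\xi_{(\lceil n\xi\rceil)}$. Given the sample, this is a coupling of $P$ and $P_n$. The two labels differ by at most $\Delta$, so a given breakpoint lies between them with probability at most $2\Delta$. Also,
$$\mathbb E\big[2\Delta(M\Delta+1)^{p-1}\big]\le C_p/M .$$
By (6), Lemma 14 and (5),
$$\mathbb E\,W_p^p(P,P_n)\le C_p\,\bar e_{M,p}(P)^p. \tag{9}$$

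**General distributions.** Given $\varepsilon>0$, choose a finitely supported $P'$ with $W_p(P,P')<\varepsilon$. Couple the two samples as i.i.d. pairs with $\mathbb E\rho(X_i,X_i')^p\le\varepsilon^p$.

Replacing $P$ by $P'$ changes each $e_{K,p}$ by at most $\varepsilon$, and changes $(\mathbb E\,W_p^p(P,P_n))^{1/p}$ by at most $2\varepsilon$. Each distance within the sample changes by at most $2\max_i\rho(X_i,X_i')$. By Minkowski's inequality, $(\mathrm{MST}_{M,p}/M)^{1/p}$ therefore changes by at most $2M^{1/p}\varepsilon$. Letting $\varepsilon\to0$ proves Theorem 11 and (9) in general. ∎

**Proof [Theorem 12].** We have $\mathbb E\,\nu_K=\mathbb E\,P_n=P$. Conditionally on the sample, Part 2 of Theorem 4 gives
$$\mathbb E\big[W_p^p(P_n,\nu_K)\,\big|\,P_n\big]\le C_p\,\bar e_{M,p}(P_n)^p\le C_p\big(\bar e_{M,p}(P)+W_p(P,P_n)\big)^p .$$
The upper bound follows from (9) and the triangle inequality.

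For the lower bound, let $\mathcal X=\{0,1\}$, and let $P$ be Bernoulli with unknown parameter $\vartheta$. Then $W_p^p(P,\nu)=|\vartheta-\nu(\{1\})|$ and $\bar e_{M,p}(P)^p\le1/(2M)$. The minimax mean absolute error for estimating $\vartheta$ from $n$ samples is of order $n^{-1/2}$. The guarantee therefore forces $n$ to be at least a constant multiple of $M^2$. ∎

## Appendix C. Proof of Theorem 13

In this appendix, all constants depend only on $c_0$ and $d$.

**Masses of balls.** Let $t_0$ be a power of two of order $(\log n/n)^{1/d}$, with a large enough constant. For each power of two $t\in[t_0,1]$, fix a $t/2$-net with $O(t^{-d})$ points. Consider the balls of radii $t/2$ and $3t$ around these points. By Chernoff's inequality and a union bound, with probability at least $1-n^{-2}$ all of them have empirical mass within a factor two of their true mass. On this event,
$$P_n(B(x,t))\asymp t^d\qquad\text{for all }x\in\mathcal X\text{ and }t_0\le t\le1. \tag{10}$$
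The rest of the proof is deterministic.

**Paths in the graph.** Put $\varepsilon=(k/n)^{1/d}$. By the assumption on $k$, the ratio $\varepsilon/t_0$ is as large as we need. So (10) gives constants $c_1,c_2>0$ with three properties:

- sample points at distance at most $c_1\varepsilon$ are adjacent;
- every edge has length at most $c_2\varepsilon$;
- every ball of radius $c_1\varepsilon/4$ contains a sample point.

Join two sample points $x,y$ by a curve of length at most $c_0\rho(x,y)$. Mark points along it at spacing $c_1\varepsilon/2$, and replace each by a nearby sample point. This gives a path in $G_n$ that stays within $c_1\varepsilon/4$ of the curve. Hence $G_n$ is connected, and
$$\frac{\rho(x,y)}{c_2\varepsilon}\le D_{sp}(x,y)\le C\Big(\frac{\rho(x,y)}\varepsilon+1\Big). \tag{11}$$

*Part 1.* Let $s=K^{-1/d}$, so that $s\ge\varepsilon$. By (10) and (11), all radii $\sigma(x)$ in the metric $D_{sp}$ are at most $R=Cs/\varepsilon$. By Lemma 3, every vertex is within $2R$ hops of its hub. Since $G_n$ is connected, the edges of $T$ have length at most $4R+1$. Each cell therefore has diameter at most $12R+2$ in $D_{sp}$, and diameter $O(s)$ in $\rho$.

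This bounds $W_\infty(P_n,\nu_K)$. The last claim follows because each point of $\mathcal X$ is within $O(\varepsilon)$ of a sample point.

*Part 2.* All cells that meet a ball of radius $O(s)$ lie in a larger ball of radius $O(s)$. By (10), that ball has empirical mass $O(1/K)$. Since each cell has mass $1/K$, there are $O(1)$ such cells. This bounds the degrees of $G'$.

Adjacent cells have centers at distance $O(s)$, which gives the lower bound on $D_{sp}^{G'}$. For the upper bound, take the path in $G_n$ from $y_i$ to $y_j$ constructed above. It is covered by $O(\rho(y_i,y_j)/s+1)$ balls of radius $O(s)$, so it meets $O(\rho(y_i,y_j)/s+1)$ cells. These cells induce a connected subgraph of $G'$ that contains $i$ and $j$. ∎
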